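# A Short Proof of the AdaRank Training Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper concerns the training guarantee of AdaRank, the boosting algorithm of Xu and Li for learning to rank. The guarantee is a lower bound on ranking accuracy, valid for every query-based performance measure with values in $[-1,+1]$. We prove it at full strength with one display per round and a telescoping product. The idea is to divide by the claimed factor before estimating anything. Each query then contributes a geometric mean of two numbers, and the corresponding arithmetic means average to $\frac12+\frac12$. The same display gives a stronger, additive bound. Our proof keeps the exponential loss of the earlier analyses, and we show that no other potential function of the per-query accuracies can certify the bound round by round.

**Categories and Subject Descriptors:** H.3.3 [Information Search and Retrieval]: Retrieval models

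**General Terms:** Algorithms, Theory

**Keywords:** Learning to rank, Boosting, AdaRank, Training bound

## 1. INTRODUCTION

A document retrieval system is judged one query at a time, by measures such as average precision or NDCG. AdaRank [9] puts such a measure inside a boosting procedure. It gives more weight to the queries on which the current model does badly, obtains a weak ranker for those weights, and adds that ranker to the model.

The main theorem of Xu and Li [9] bounds the resulting training accuracy in terms of a product with one factor per round. Their proof follows the analysis of AdaBoost by Schapire and Singer [8]. It bounds an exponential by a chord, averages, substitutes the coefficient of the weak ranker, and simplifies the radicals. It then repeats the estimate for the first round.

We give a shorter route. The coefficient of a weak ranker is $\frac12\ln(a/b)$, where $a$ and $b$ are two weighted sums. After normalization, the analysis of a round reduces to the two-term inequality of arithmetic and geometric means (AM–GM) and the identity $\frac{a}{2a}+\frac{b}{2b}=1$. All rounds are treated alike, and no result about boosting is assumed.

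Section 2 reviews earlier work. Section 3 states the results and compares the proofs, and Section 4 concludes. Complete proofs are in the appendix.

## 2. RELATED WORK

### 2.1 Information Retrieval

The algorithm and Theorem 1 below are due to Xu and Li [9]. So are the exponential loss on queries and the terms $\delta_i^t$, which record how far a ranking measure is from being additive. Xu et al. [10] subsequently placed AdaRank in a general framework of upper bounds on retrieval losses. We know of no proof of Theorem 1 that departs from the one in [9].

### 2.2 Machine Learning

Bounding the training error by a product over rounds goes back to Freund and Schapire [2]. Schapire and Singer [8] gave the standard analysis for weak hypotheses with values in $[-1,+1]$, on which later convergence results such as [5] rely.

The work closest to our calculation is that of Nock and Nielsen [7]. Their variant of AdaBoost multiplies the weights by a linear factor, and their analysis compares that factor with an exponential. The arithmetic mean in our proof is their factor written in another form. Nock, Amid, and Warmuth [6] express boosting coefficients through power means, with the geometric mean corresponding to AdaBoost. Normalizing first and then applying AM–GM term by term is the classical way to prove Hölder's inequality [3]. Additive accounts of the logarithm of AdaBoost's loss appear in [1, 4].

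## 3. OUR METHOD: NORMALIZING FIRST

### 3.1 General Framework

The training set consists of $m$ queries $q_i$, each with a document list $\mathbf d_i$ and relevance labels $\mathbf y_i$. A scoring function $f$ orders the documents by a permutation $\pi(q_i,\mathbf d_i,f)$. We abbreviate its performance on query $i$ as

$$E_i(f)=E(\pi(q_i,\mathbf d_i,f),\mathbf y_i)\in[-1,+1].$$

Nothing about the measure $E$ is used except its range.

The empty model $f_0=0$ is assigned $E_i(f_0)=0$. This convention is implicit in [9], whose proof uses $E_i(f_1)=\alpha_1E_i(h_1)+\delta_i^1$. Other conventions are discussed in Section 3.3.

### 3.2 Algorithm

In round $t=1,\dots,T$, AdaRank gives the queries the weights

$$P_t(i)=\frac{e^{-E_i(f_{t-1})}}{\sum_{j=1}^m e^{-E_j(f_{t-1})}}. \tag{1}$$

For $t=1$ this is the prescribed uniform distribution. The algorithm obtains a weak ranker $h_t$ and sets

$$\varphi(t)=\sum_{i=1}^mP_t(i)E_i(h_t),\qquad \alpha_t=\frac12\ln\frac{1+\varphi(t)}{1-\varphi(t)},\qquad f_t=f_{t-1}+\alpha_th_t. \tag{2}$$

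The output is $f_T$. The weak rankers may be chosen in any way for which $\alpha_t$ is defined, that is, for which $|\varphi(t)|<1$.

### 3.3 Theoretical Analysis

Put $a=1+\varphi(t)$ and $b=1-\varphi(t)$. Since $e^{2\alpha_t}=a/b$, we have

$$\frac{e^{-\alpha_tx}}{\sqrt{ab}}=\Big(\frac1a\Big)^{\frac{1+x}2}\Big(\frac1b\Big)^{\frac{1-x}2}.$$

For $x=E_i(h_t)$, the right side is a weighted geometric mean of $1/a$ and $1/b$. Under $P_t$, its two exponents average to $a/2$ and $b/2$. This observation drives the proof of the following theorem.

**THEOREM 1 (Xu and Li [9]).** *Let*

$$\delta_i^t=E_i(f_t)-E_i(f_{t-1})-\alpha_tE_i(h_t),\qquad \delta^t_{\min}=\min_{1\le i\le m}\delta_i^t.$$

*Then the output of AdaRank satisfies*

$$\frac1m\sum_{i=1}^mE_i(f_T)\ \ge\ 1-\prod_{t=1}^Te^{-\delta^t_{\min}}\sqrt{1-\varphi(t)^2}.$$

The proof is the first item in the appendix.

One could instead evaluate $f_0$ by breaking ties, while keeping $P_1$ uniform. For a nonnegative measure, such as average precision or NDCG, this can only decrease $\delta^1_{\min}$, so that version follows from Theorem 1. With negative initial values the statement can fail. Take $m=T=1$, $E_1(f_0)=-1$, and $E_1(h_1)=E_1(f_1)=x$, and let $x\downarrow0$. The left side tends to $0$ and the right side to $1-1/e$.

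### 3.4 Advantages

First, the proof is short. The appendix of [9] has seventeen displayed equalities and inequalities. Ours has six: four for a round and two for the conclusion.

Second, one stage of the standard calculation disappears. Even when the argument of [8, 9] is written as compactly as possible, it first derives the intermediate bound $\frac{1+\varphi}2e^{-\alpha}+\frac{1-\varphi}2e^{\alpha}$ and then evaluates it at $\alpha_t$ to obtain a square root. In our proof, the sum that remains after AM–GM equals $1$ by the definitions of $a$ and $b$.

Third, the same display yields a stronger bound.

**COROLLARY 2.** *Let $\bar\delta^{\,t}=\ln\sum_iP_{t+1}(i)e^{\delta_i^t}$, with $P_{T+1}$ also given by (1). Then $\bar\delta^{\,t}\ge\delta^t_{\min}$, and*

$$\frac1m\sum_{i=1}^mE_i(f_T)\ \ge\ \sum_{t=1}^T\Big(\bar\delta^{\,t}-\frac12\ln\big(1-\varphi(t)^2\big)\Big).$$

In particular, if $R$ is the product in Theorem 1, the bound $1-R$ improves to $-\ln R$. Since accuracy is at most $1$, it follows that $R\ge1/e$. Thus the right side of Theorem 1 never exceeds $1-1/e$, however many rounds are run.

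### 3.5 Differences from the Existing Proofs

Our simplification lies in the calculation, and we do not claim a new inequality or a new potential. Weighted AM–GM is equivalent to the convexity used in [7, 8, 9], and like those works we rely on the exponential loss. The next result, which is not needed for Theorem 1, shows that one cannot simplify further by changing the potential.

Describe a round by vectors $u,x,v\in[-1,1]^m$, the per-query accuracies of the old model, the weak ranker, and the new model. An argument that uses only the range of $E$ has no relation among these vectors at its disposal. Define

$$Z(u)=\frac1m\sum_ie^{-u_i},\qquad p_i=\frac{e^{-u_i}}{mZ(u)},\qquad \varphi=\sum_ip_ix_i.$$

When $0<\varphi<1$, put $\alpha=\frac12\ln\frac{1+\varphi}{1-\varphi}$. The factor that Theorem 1 assigns to this round is

$$\rho(u,x,v)=e^{-\min_i(v_i-u_i-\alpha x_i)}\sqrt{1-\varphi^2}.$$

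**PROPOSITION 3.** *A function $V:[-1,1]^m\to(0,\infty)$ satisfies $V(v)\le\rho(u,x,v)V(u)$ for all triples with $0<\varphi<1$ if and only if it is a positive constant multiple of $Z$.*

No continuity, symmetry, or additivity of $V$ is assumed.

## 4. CONCLUSION AND FUTURE WORK

Once normalized, a round of AdaRank is analyzed by one application of AM–GM. This proves the theorem of Xu and Li and an additive strengthening, using the only potential of its kind that is available for a general measure. It remains to be seen whether the structure of a particular measure, such as NDCG, gives useful control of $\bar\delta^{\,t}$ before training.

## APPENDIX

Theorem 1 needs two elementary facts: $e^{-z}\ge1-z$, and AM–GM in the form $A^wB^{1-w}\le wA+(1-w)B$ for $A,B>0$ and $0\le w\le1$.

**PROOF OF THEOREM 1.** Let $Z_t=\frac1m\sum_ie^{-E_i(f_t)}$, so that $Z_0=1$. Fix $t\ge1$ and write $x_i=E_i(h_t)$. Let $a=1+\varphi(t)$ and $b=1-\varphi(t)$, which are the $P_t$-averages of $1+x_i$ and $1-x_i$. Then

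$$
\begin{aligned}
\frac{e^{\delta^t_{\min}}Z_t}{\sqrt{ab}\,Z_{t-1}}
&\le\sum_iP_t(i)\,\frac{e^{-\alpha_tx_i}}{\sqrt{ab}}
=\sum_iP_t(i)\Big(\frac1a\Big)^{\frac{1+x_i}2}\Big(\frac1b\Big)^{\frac{1-x_i}2}\\
&\le\sum_iP_t(i)\Big(\frac{1+x_i}{2a}+\frac{1-x_i}{2b}\Big)=1.
\end{aligned}\tag{3}
$$

The first step uses (1) and $\delta^t_{\min}\le\delta_i^t$, the second uses $e^{2\alpha_t}=a/b$, and the third is AM–GM. Multiplying (3) over $t$ and using $z\ge1-e^{-z}$ gives

$$\frac1m\sum_iE_i(f_T)\ \ge\ 1-Z_T\ \ge\ 1-\prod_{t=1}^Te^{-\delta^t_{\min}}\sqrt{1-\varphi(t)^2}.\qquad\square$$

The remaining proofs concern the two supplementary results.

**PROOF OF COROLLARY 2.** An average is at least the minimum, so $\bar\delta^{\,t}\ge\delta^t_{\min}$. By (1),

$$e^{\bar\delta^{\,t}}Z_t=\frac1m\sum_ie^{\delta_i^t-E_i(f_t)}=Z_{t-1}\sum_iP_t(i)e^{-\alpha_tx_i}.$$

Hence (3) holds with $\bar\delta^{\,t}$ in place of $\delta^t_{\min}$, its first step now being an equality. Multiply over $t$ and take logarithms. The claim follows because $\frac1m\sum_iE_i(f_T)\ge-\ln Z_T$, which is AM–GM for the $m$ numbers $e^{-E_i(f_T)}$. $\square$

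**PROOF OF PROPOSITION 3.** Calculation (3), with $u_i$ and $v_i$ in place of $E_i(f_{t-1})$ and $E_i(f_t)$, shows that every positive multiple of $Z$ has the stated property.

Conversely, suppose that $V$ has it. First take $u,v$ such that $d=v-u$ satisfies $0<\varepsilon:=\max_i|d_i|\le1/8$. Set

$$\mu=\sum_ip_id_i,\qquad x_i=\tanh(4\varepsilon)+\frac{d_i-\mu}{4\varepsilon}.$$

Both terms of $x_i$ have absolute value at most $1/2$, so $x\in[-1,1]^m$. For this triple, $\varphi=\tanh(4\varepsilon)\in(0,1)$ and $\alpha=4\varepsilon$. For every $i$,

$$d_i-\alpha x_i=\mu-4\varepsilon\tanh(4\varepsilon)\ge\mu-16\varepsilon^2.$$

Thus $\ln\rho(u,x,v)\le-\mu+16\varepsilon^2$. Since $\nabla\ln Z(u)=-p$, we obtain

$$\ln V(v)-\ln V(u)\le\nabla\ln Z(u)\cdot(v-u)+16\varepsilon^2. \tag{4}$$

Now let $u\ne v$ be arbitrary points of the cube. Divide the segment between them into $N\ge16$ equal pieces and sum (4) over the pieces. Each piece has $\varepsilon\le2/N$, so the error terms total at most $64/N$. The gradient terms form a Riemann sum for $\ln Z(v)-\ln Z(u)$. Letting $N\to\infty$ gives

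$$\ln V(v)-\ln V(u)\le\ln Z(v)-\ln Z(u).$$

Exchanging $u$ and $v$ gives equality, so $V/Z$ is constant. $\square$
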